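# BEYOND RESPONSE RECURSIONS: A SHORT PROOF OF THE ATTENTION-TO-MLP INTERACTION BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a sequential Transformer block, attention changes the input of the MLP. Yao, Wu and Gao (2026) bound the accumulated effect of this change after one gradient update in the infinite-width limit. Their proof derives a system of response matrices and controls it together with the representations. We prove the same bound, under the same assumptions, without computing any response matrix. Each response term has the norm of an orthogonal projection, and different blocks project onto orthogonal subspaces. An elementary energy inequality then makes these projections square-summable over depth, which is all the bound requires. The argument also allows attention masks, and a short induction extends it to any fixed number of updates.

## 1 INTRODUCTION

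Deep Transformers are stabilized by shrinking their residual branches. At depth $L$, the multiplier is $L^{-1/2}$ in Depth-μP (Yang et al., 2024) and $L^{-1}$ in CompleteP (Dey et al., 2025). Yao et al. (2026) ask what this does to the coupling between the two sublayers of the block

$$X_{\ell+1}=X_\ell+a\,\mathcal A_\ell(X_\ell)+b\,\mathcal M_\ell\big(X_\ell+c\,\mathcal A_\ell(X_\ell)\big). \tag{1}$$

Their main result, Theorem 3, takes $a=b=L^{-\alpha}$ and one gradient step with learning rate $\eta$. It bounds the accumulated attention-to-MLP interaction by

$$O\big(|c|\,[L^{1/2-\alpha}+\eta L^{1-2\alpha}]\big).$$

In particular, the usual choice $c=a$ makes the interaction vanish under both scalings.

The triangle inequality gives only $|c|L^{1-\alpha}$, so the theorem depends on cancellation across blocks. At initialization, independence supplies it. After an update, the input of each weight matrix depends on that same matrix through the backward pass, and this dependence produces *response terms* that need not cancel. The original proof differentiates the mean-field equations and derives a matrix recursion to bound the response of every block. The theorem, however, concerns only a sum over blocks. We therefore ask:

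> *Can the sum of the responses be bounded without determining any one of them?*

It can. We bound the response in block $\ell$ through the component of the residual stream in a Gaussian subspace belonging to that block. These subspaces are orthogonal, so a fixed vector has square-summable components by Bessel's inequality. We show that square-summability survives when the vector moves with depth as the residual stream does.

The paper makes three contributions:

- **An energy inequality.** One Hilbert-space lemma gives both stability of the updated representations and square-summability of their projections.
- **A short proof of the interaction bound.** The original response identities and recursion, local response bounds, cross-term cancellation and formula for the updated attention (Lemmas 8–11 of Yao et al., 2026) are not needed. We use no lemma from that paper. The only imported result is the fixed-depth Tensor Program limit, which defines the quantity being bounded.
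- **Extensions.** The proof also covers separate multipliers and learning rates. Applying the same lemma to the backward pass handles multiple updates, which Yao et al. leave open.

## 2 RELATED WORK

**Depth scaling and responses.** The model, the interaction measure and the theorem are due to Yao et al. (2026), whose proof is the only earlier one we know. We keep their split of each increment into a Gaussian part and a remainder. Responses in deep residual networks are also studied by Yang et al. (2024), Bordelon et al. (2024) and Yao et al. (2025). Their absence from the first backward pass is the gradient independence principle justified by Yang (2020a). Our initialization estimate is a compact version of this standard argument.

**Projection and operator descriptions.** The projection form of a response is not new. It comes from Gaussian conditioning (Bolthausen, 2014; Bayati & Montanari, 2011) and appears for Tensor Programs in Yang (2020b, Remark 2.12). It parallels the Fock-space model of a circular operator (Voiculescu et al., 1992). Operator descriptions of training are given for linear networks by Chizat et al. (2022), for ResNets with $1/L$ scaling by Chaintron et al. (2026), and for maximal-update width limits in arXiv:2612.28452. The last two use Gaussian isometries and their adjoints. Our addition is the depth-uniform estimate, which includes the $L^{-1/2}$ scaling, and its application to the interaction.

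**Energy methods.** Our energy contains a weight that decreases with depth and so produces a helpful negative term. This device is familiar from partial differential equations, for example in the ghost weight of Alinhac (2001).

## 3 SETUP AND INTERACTION MEASURE

**Model.** Fix a one-hot matrix $S$ encoding $T$ tokens. At width $n$, the input is $X_0=SE\in\mathbb R^{T\times n}$. Dropping the block index on weights and internal variables, block $\ell$ computes

$$
\begin{gathered}
Q=X_\ell W_Q^\top,\quad K=X_\ell W_K^\top,\quad V=X_\ell W_V^\top,\quad P=\operatorname{softmax}(QK^\top/n),\\
H=X_\ell+cPV,\quad U=HW_U^\top,\quad M=\phi(U)W_M^\top,\quad X_{\ell+1}=X_\ell+aPV+bM.
\end{gathered}
$$

The softmax may include a fixed mask. The output $f=X_LW_{\rm out}^\top$ has fixed dimensions, and the loss is $\mathcal L(f)$. We assume that $\phi$, $\phi'$ and $\nabla\mathcal L$ are Lipschitz. All initial entries are independent centered Gaussians, with variance $1/n$ in the hidden matrices, $\sigma_E^2$ in $E$, and $1/n^2$ in $W_{\rm out}$.

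**Update.** The learning rates are $\eta$ for the hidden matrices, $n\eta_E$ for $E$, and $\eta_{\rm out}/n$ for $W_{\rm out}$. Superscripts count updates. We write $\delta Y=n\nabla_Y\mathcal L$ for the initial adjoints, without dividing out $a$ or $b$. For a hidden map $Y=ZW^\top$ and for the input, one step gives

$$W^1=W^0-\frac{\eta}{n}\,\delta Y^\top Z^0,\qquad X_0^1=X_0^0-\eta_E SS^\top\delta X_0. \tag{2}$$

**Interaction.** With every quantity evaluated in the updated network, the interaction in block $\ell$ is

$$\mathcal I_\ell=\big[\phi(HW_U^\top)-\phi(X_\ell W_U^\top)\big]W_M^\top. \tag{3}$$

The accumulated interaction is $b\sum_{\ell<L}\mathcal I_\ell$.

**Scaling.** The coefficients may depend on $L$. Except in Appendix C.1, we assume $a=b>0$ and

$$Lb^2,\quad |c|,\quad \eta_E,\quad \eta b,\quad L\eta b^2\quad\text{are bounded uniformly in }L. \tag{4}$$

For $b=L^{-\alpha}$, these are the hypotheses of Theorem 3 of Yao et al. (2026), less an unneeded bound on $\eta_{\rm out}$. Constants $C$, and those implicit in $\lesssim$, depend only on the fixed data and the bounds in (4). We put $\varepsilon=\eta b$, so that $\varepsilon\lesssim1$ and $b^2+b\varepsilon\lesssim1/L$.

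**Mean-field variables.** A Tensor Program is a finite sequence of multiplications by initial Gaussian matrices or their transposes, pseudo-Lipschitz coordinatewise maps, width averages, and continuous maps of scalars. Substituting (2) puts both forward passes, the backward pass and (3) in this form.

Each $T\times n$ array $Z$ then has a *field* $z$, a random vector in $\mathbb R^T$ with norm $\|z\|=(\mathbb E|z|^2)^{1/2}$. The Master Theorem states that $\|Z\|_F^2/n\to\|z\|^2$ almost surely at fixed $L$ (Yang & Hu, 2021, Definition G.3 and Theorem G.4). Fields are defined by the following rules, in which matrices act on each token separately.

- **(R1)** The columns of $E^0$ and $nW^0_{\rm out}$ become independent Gaussian vectors $\xi_E$ and $\zeta_{\rm out}$ with the same laws. Coordinatewise operations are unchanged, and $YZ^\top/n$ becomes $\mathbb E[yz^\top]$. In particular, $P$ becomes a deterministic stochastic matrix, so $\|P\|_{\rm op}\le\sqrt T$.
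- **(R2)** If $W$ is an initial hidden matrix or its transpose, then $Wz=\widehat Wz+\dot Wz$. The variables $\widehat Wz$ form a centered Gaussian family with $\mathbb E[\widehat Wz\,\widehat Wz']=\mathbb E[zz']$. The families of different $W$, including those of a matrix and its transpose, are independent of one another and of $(\xi_E,\zeta_{\rm out})$.
- **(R3)** Suppose $W^\top$ was previously applied to $y_1,\dots,y_r$, with Gaussian parts $\zeta_1,\dots,\zeta_r$. The response is $\dot Wz=\sum_i\beta_iy_i$, where $\sum_i\beta_i\zeta_i$ is the orthogonal projection of $z$ onto the span of the $\zeta_i$.

Rule (R3) is often written with $\beta_i=\mathbb E[\partial z/\partial\zeta_i]$. The two forms agree because Gaussian integration by parts gives the normal equations $\mathbb E[\zeta_jz]=\sum_i\mathbb E[\zeta_j\zeta_i]\beta_i$. By (R2), the two sums in (R3) have equal norms for every $\beta$. Thus $\dot W$ is well defined and linear even for singular covariances, and *its output has the norm of the projection*.

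**Orthogonality.** Call a Gaussian part *backward* if it comes from a transpose, and *forward* otherwise. Let $\mathcal F$ be the σ-algebra generated by $\xi_E$ and all forward Gaussians. Let $\Pi_\ell$ project, token by token, onto the span of the backward Gaussians of block $\ell$. It commutes with deterministic $T\times T$ matrices, and (R2) gives

$$\Pi_\ell\Pi_r=0\quad(\ell\ne r),\qquad \Pi_\ell z=0\quad\text{for every $\mathcal F$-measurable field }z. \tag{5}$$

## 4 FIELDS AT INITIALIZATION

From the first forward and backward passes we need only the sizes of the factors in (2). Both passes have orthogonal increments of relative size $O(b)$, so $Lb^2\lesssim1$ keeps them bounded.

**Proposition 1** (Initialization stability). *Under (4), all initial forward fields have norm $\lesssim1$. In every block,*

$$\|\delta x_\ell\|\lesssim1,\qquad \|\delta v\|+\|\delta u\|+\|\delta m\|\lesssim b.$$

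Appendix A contains the proof.

## 5 INTERACTION AFTER ONE PARAMETER UPDATE

**Updated linear maps.** Fix a block $\ell$ and $\theta\in\{V,U,M\}$. Let $z_\theta^0$ and $\delta y_\theta$ be the initial input and output adjoint of $W_\theta$. By (2),

$$W_\theta^1z=\widehat W_\theta z+e_\theta(z),\qquad e_\theta(z)=\dot W_\theta z-\eta\,\mathbb E[z\,z_\theta^{0\top}]\,\delta y_\theta. \tag{6}$$

The correction $e_\theta$ is linear. Rule (R3) bounds its first term, and Cauchy–Schwarz with Proposition 1 bounds its second:

$$\|e_\theta(z)\|\lesssim\|\Pi_\ell z\|+\varepsilon\|z\|. \tag{7}$$

From here on, we use nothing else about the gradients of the hidden weights.

**Stability and square-summability.** Let $p_\ell=\|\Pi_\ell x_\ell^1\|$. Passing (7) through a block bounds each of its corrections by $C\big(p_\ell+\varepsilon(1+\|x^1_\ell\|)\big)$. To control $p_\ell$, we add to the usual energy the squared projections onto the blocks *not yet visited*. Crossing block $\ell$ removes $p_\ell^2$ from that sum, and this decrease absorbs the effect of the response.

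**Proposition 2** (Stability after one update). *Under (4),*

$$\max_{\ell\le L}\|x^1_\ell\|^2+\sum_{\ell<L}p_\ell^2\lesssim1.$$

**Accumulated interaction.** Let $I_\ell$ be the field of $\mathcal I_\ell$. It has a Gaussian part of size $O(|c|)$ and a correction of size $O(|c|(p_\ell+\varepsilon))$. The Gaussian parts are orthogonal, and Proposition 2 gives $\sum_\ell p_\ell\lesssim\sqrt L$.

**Theorem 1** (Accumulated interaction; Yao et al., 2026, Theorem 3). *Under (4),*

$$\Big\|b\sum_{\ell<L}I_\ell\Big\|\lesssim|c|\big(b\sqrt L+\eta Lb^2\big). \tag{8}$$

*In particular, if $a=b=L^{-\alpha}$ with $\alpha\ge\frac12$, then*

$$\Big(\frac1T\,\mathbb E\Big|b\sum_{\ell<L}I_\ell\Big|^2\Big)^{1/2}=O\Big(|c|\big[L^{1/2-\alpha}+\eta L^{1-2\alpha}\big]\Big).$$

Appendix B proves both results. For $c=a$, the bound is $O(L^{-1/2})$ under Depth-μP with $\eta=O(1)$, and $O(L^{-1})$ under CompleteP with $\eta=O(L)$.

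## 6 CONCLUSION

The interaction bound follows from the projection estimate (7) and the orthogonality (5). The response matrices and the values of the attention weights play no role. Appendix C, which is not needed for Theorem 1, extends the argument to separate learning rates and to later steps.

**Limitations.** Like the original theorem, ours is an upper bound for gradient descent with width sent to infinity first. We do not recover the auxiliary bound on the response matrix in Proposition 3 of Yao et al. (2026), since that matrix never appears here. We also leave aside their finite-width results at initialization, whose proofs are already elementary.

## A INITIALIZATION ANALYSIS

*Proof of Proposition 1.* All fields here are taken at step $0$. We keep $a$ and $b$ distinct, assuming only that $L(a^2+b^2)$ and $|c|$ are bounded.

**Forward pass.** No transpose has been used yet, so there are no responses and all fields are $\mathcal F$-measurable. By (R2), each matrix preserves norms. Hence all fields of block $\ell$ have norm $\lesssim1+\|x_\ell\|$. The increment $aPv+bm$ is centered and independent of $x_\ell$, so

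$$1+\|x_{\ell+1}\|^2\le(1+C/L)(1+\|x_\ell\|^2).$$

Iterating from $\|x_0\|^2=T\sigma_E^2$ gives the forward bounds.

**Backward pass.** The output is $f=\mathbb E[x_L\zeta_{\rm out}^\top]=0$, so $\delta x_L=\nabla\mathcal L(0)\zeta_{\rm out}$. Suppose inductively that $\delta x_{\ell+1}$ is a linear combination of $\zeta_{\rm out}$ and backward Gaussians of blocks above $\ell$.

A field with zero conditional mean given $\mathcal F$ is orthogonal to all forward Gaussians. By (R3), a transpose applied to it returns only its Gaussian part. This observation applies in turn to each of

$$\delta m=b\,\delta x_{\ell+1},\qquad \delta u=\phi'(u)\odot\zeta_M,\qquad \delta v=P^\top(a\,\delta x_{\ell+1}+c\,\zeta_U), \tag{9}$$

where $\zeta_M,\zeta_U,\zeta_V$ denote the Gaussian parts of $W_M^\top\delta m$, $W_U^\top\delta u$, $W_V^\top\delta v$. The gradient with respect to $P$ is $\mathbb E[(a\,\delta x_{\ell+1}+c\,\zeta_U)v^\top]=0$, so the query and key adjoints vanish. Therefore

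$$\delta x_\ell=\delta x_{\ell+1}+\zeta_U+\zeta_V,$$

which continues the induction. The three terms are orthogonal. By (R2) and (9), the last two have norm $\lesssim(a+b)\|\delta x_{\ell+1}\|$. Thus $\|\delta x_\ell\|^2\le(1+C/L)\|\delta x_{\ell+1}\|^2$, and $\|\delta x_\ell\|\lesssim1$. The other bounds follow from (9). ∎

## B TRAINING-TIME ANALYSIS

### B.1 Bessel's inequality for a moving vector

**Lemma 1** (Energy inequality). *In a Hilbert space, let $\Pi_0,\dots,\Pi_{L-1}$ be orthogonal projections with mutually orthogonal ranges. Let $g_0,\dots,g_{L-1}$ be mutually orthogonal vectors annihilated by every $\Pi_r$. Suppose $x_{\ell+1}=x_\ell+g_\ell+d_\ell$, and set $N_\ell=1+\|x_\ell\|$ and $p_\ell=\|\Pi_\ell x_\ell\|$. If*

$$\|g_\ell\|\le\sqrt{\kappa_\ell}\,N_\ell,\qquad \|d_\ell\|\le\sqrt{\kappa_\ell}\,p_\ell+\kappa_\ell N_\ell,$$

*then $\max_\ell N_\ell^2+\sum_\ell p_\ell^2\le CN_0^2$, where $C$ depends only on an upper bound for $\sum_\ell\kappa_\ell$.*

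*Proof.* Put $G_\ell=\sum_{j<\ell}g_j$ and $y_\ell=x_\ell-G_\ell$, so that $p_\ell=\|\Pi_\ell y_\ell\|$. Define

$$\|y\|_\ell^2=\|y\|^2+\sum_{r\ge\ell}\|\Pi_ry\|^2,\qquad \mathcal E_\ell=1+\|G_\ell\|^2+\|y_\ell\|_\ell^2.$$

Then $N_\ell^2\le3\mathcal E_\ell$ and $p_\ell^2\le\mathcal E_\ell$. Bessel's inequality gives $\|y\|_\ell^2\le2\|y\|^2$. Since $y_{\ell+1}=y_\ell+d_\ell$ and $\|y_\ell\|_{\ell+1}^2=\|y_\ell\|_\ell^2-p_\ell^2$, the triangle inequality yields

$$\mathcal E_{\ell+1}\le\mathcal E_\ell-p_\ell^2+\|g_\ell\|^2+2\sqrt{2\mathcal E_\ell}\,\|d_\ell\|+2\|d_\ell\|^2.$$

Insert the hypotheses and use $2\sqrt{2\kappa_\ell\mathcal E_\ell}\,p_\ell\le\frac12p_\ell^2+4\kappa_\ell\mathcal E_\ell$. This gives

$$\mathcal E_{\ell+1}+\tfrac12p_\ell^2\le(1+16\kappa_\ell+12\kappa_\ell^2)\,\mathcal E_\ell\le e^{16\kappa_\ell}\mathcal E_\ell.$$

Hence $\mathcal E_\ell+\frac12\sum_{j<\ell}p_j^2\le e^{16\sum_j\kappa_j}\mathcal E_0$, and $\mathcal E_0\le2N_0^2$. ∎

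### B.2 Stability after one update

*Proof of Proposition 2.* All fields are now taken at step $1$. Put $N_\ell=1+\|x_\ell\|$ and $s_\ell=p_\ell+\varepsilon N_\ell$. In block $\ell$, write the decompositions (6) as

$$v=\xi_V+e_V,\qquad u=\xi_U+e_U,\qquad m=\xi_M+e_M.$$

By (R2) and (7), $\|W_\theta^1z\|\lesssim\|z\|$. So $v$, $h$, $u$, $\phi(u)$ and the three Gaussian parts have norm $\lesssim N_\ell$.

By (5), $\Pi_\ell$ annihilates $\xi_V$ and $\phi(\xi_U)$. Three applications of (7) therefore give

$$
\begin{aligned}
\|\Pi_\ell v\|\le\|e_V\|&\lesssim s_\ell,\\
\|e_U\|&\lesssim\|\Pi_\ell(x_\ell+cPv)\|+\varepsilon N_\ell\lesssim s_\ell,\\
\|e_M\|&\lesssim\|\phi(u)-\phi(\xi_U)\|+\varepsilon N_\ell\lesssim s_\ell.
\end{aligned} \tag{10}
$$

The residual increment is $g_\ell+d_\ell$, where $g_\ell=aP\xi_V+b\xi_M$ and $d_\ell=aPe_V+be_M$. The $g_\ell$ are mutually orthogonal by (R2), and every $\Pi_r$ annihilates them by (5). Moreover,

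$$\|g_\ell\|\lesssim bN_\ell,\qquad \|d_\ell\|\lesssim bp_\ell+b\varepsilon N_\ell.$$

Thus Lemma 1 applies with $\kappa_\ell=C/L$. Finally, $N_0\lesssim1$ by (2) and Proposition 1. ∎

### B.3 Accumulated interaction

*Proof of Theorem 1.* Proposition 2 gives $s_\ell\lesssim p_\ell+\varepsilon\lesssim1$. Decompose the two preactivations in (3) by (6):

$$W_U^1h=\xi+e,\qquad W_U^1x_\ell=\tilde\xi+\tilde e.$$

Their inputs differ by $cPv$. By (R2), linearity of the correction, (7) and (10),

$$\|\xi-\tilde\xi\|\lesssim|c|,\qquad \|e-\tilde e\|\lesssim|c|s_\ell,\qquad \|\tilde e\|\lesssim s_\ell. \tag{11}$$

Let $w=\phi(\xi+e)-\phi(\tilde\xi+\tilde e)$. Then $I_\ell=W_M^1w$ and $\|w\|\lesssim|c|$.

To bound $\Pi_\ell w$, subtract $w_0=\phi(\xi)-\phi(\tilde\xi)$, which $\Pi_\ell$ annihilates. At each token,

$$w-w_0=\phi(\xi+e)-\phi(\xi+\tilde e)+\tilde e\int_0^1\big[\phi'(\xi+\tau\tilde e)-\phi'(\tilde\xi+\tau\tilde e)\big]\,d\tau,$$

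so $|w-w_0|\lesssim|e-\tilde e|+|\tilde e|\,|\xi-\tilde\xi|$. Let $\zeta$ be a unit-norm element of the span of the backward Gaussians of block $\ell$. It is independent of $\xi-\tilde\xi$, so $\|\zeta(\xi-\tilde\xi)\|=\|\xi-\tilde\xi\|$. Cauchy–Schwarz and (11) give, at each token,

$$|\mathbb E[\zeta w]|=|\mathbb E[\zeta(w-w_0)]|\lesssim\|e-\tilde e\|+\|\tilde e\|\,\|\xi-\tilde\xi\|\lesssim|c|s_\ell.$$

Hence $\|\Pi_\ell w\|\lesssim|c|s_\ell$, and (7) gives $\|e_M(w)\|\lesssim|c|s_\ell$.

Now sum $I_\ell=\widehat W_Mw+e_M(w)$ over blocks. The Gaussian parts are mutually orthogonal and have norm $\|w\|\lesssim|c|$. Therefore

$$\Big\|\sum_{\ell<L}I_\ell\Big\|\lesssim|c|\Big(\sqrt L+\sum_{\ell<L}p_\ell+L\varepsilon\Big)\lesssim|c|\big(\sqrt L+L\varepsilon\big),$$

by Cauchy–Schwarz and Proposition 2. Multiplying by $b$ proves (8). ∎

## C EXTENSIONS

### C.1 Separate multipliers and learning rates

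The following statement recovers the more general bound in Proposition 11 of Yao et al. (2026).

**Corollary 1.** *Let $a,b>0$, let $W_\theta$ have learning rate $\eta_\theta$, and put $\nu=a+b|c|$. Suppose that*

$$L(a^2+b^2),\quad |c|,\quad \eta_E,\quad \eta_V\nu+b(\eta_U+\eta_M),\quad L\big[\eta_V\nu^2+b^2(\eta_U+\eta_M)\big]$$

*are bounded. Then*

$$\Big\|b\sum_{\ell<L}I_\ell\Big\|\lesssim|c|\big[b\sqrt L+Lb^2(|c|\eta_V+\eta_U+\eta_M)\big].$$

*Proof.* Take $\varepsilon=b(c^2\eta_V+\eta_U+\eta_M)$. Then $\varepsilon\lesssim1$, $b\varepsilon\lesssim1/L$, and (7) holds for $\theta=U,M$. Equation (9) gives $\|\delta v\|\lesssim\nu$. It also gives $\|\Pi_\ell\delta v\|\lesssim b|c|$, because $\Pi_\ell\delta x_{\ell+1}=0$. By (6), the first line of (10) becomes

$$\|e_V\|\lesssim p_\ell+\eta_V\nu N_\ell,\qquad \|\Pi_\ell v\|\lesssim p_\ell+\eta_Vb|c|N_\ell.$$

Thus $\|v\|\lesssim N_\ell$ and $|c|\,\|\Pi_\ell v\|\lesssim s_\ell$, so the other two lines are unchanged. Since $a\|e_V\|\lesssim ap_\ell+N_\ell/L$, Lemma 1 still applies. Appendix B.3 then holds with $s_\ell$ replaced by $s_\ell+\eta_Vb|c|$. ∎

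### C.2 Any fixed number of updates

**Theorem 2.** *Assume $a=b$, condition (4), and $\eta_{\rm out}=O(1)$. Then (8) holds after any fixed number of gradient updates, with a constant that also depends on that number.*

*Proof.* Let $\mathcal F$ and $\Pi_\ell$ include the Gaussians of all steps, and evaluate (3) at the last step. Assume inductively that, at every step before $t$:

- the forward fields, residual adjoints and output gradient have norm $\lesssim1$;
- the output adjoints of all five hidden maps have norm $\lesssim b$.

Then $\|x_0^t\|\lesssim1$. Also (6) and (7) hold at step $t$ for all five maps, with the learning term summed over earlier steps. Appendix B needs no other information about earlier steps, so its conclusions hold at step $t$. In particular, $\sum_\ell p_\ell^2\lesssim1$, the forward fields are bounded, and $\|e_V\|+\|e_U\|\lesssim p_\ell+\varepsilon\lesssim1$. It remains to bound the backward pass at step $t$.

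**Terminal adjoint.** The scaled readout $nW_{\rm out}^t$ is represented by

$$\omega=\zeta_{\rm out}-\eta_{\rm out}\sum_{j<t}\nabla\mathcal L(f^j)^\top x_L^j,$$

and $\|\omega\|\lesssim1$. Hence $f^t=\mathbb E[x_L^t\omega^\top]$, $\nabla\mathcal L(f^t)$ and $\delta x_L=\nabla\mathcal L(f^t)\omega$ are bounded in norm.

**One block.** Let $\Pi'_\ell$ project onto the span of the forward Gaussians of block $\ell$. The argument for (7), applied to transposes, gives

$$W_\theta^{t\top}\delta y_\theta=\zeta_\theta+e'_\theta,\qquad \|\zeta_\theta\|=\|\delta y_\theta\|,\qquad \|e'_\theta\|\lesssim\|\Pi'_\ell\delta y_\theta\|+\varepsilon\|\delta y_\theta\|.$$

Put

$$N'=1+\|\delta x_{\ell+1}\|,\qquad p'=\|\Pi'_\ell\delta x_{\ell+1}\|,\qquad \sigma=bp'+b(p_\ell+\varepsilon)N'.$$

The adjoint of the attention output is $\chi=b\,\delta x_{\ell+1}+c(\zeta_U+e'_U)$. By the chain rule, $\delta m$, $\delta u$, $\chi$ and $\delta v=P^\top\chi$ have norm $\lesssim bN'$. We bound the corrections in order.

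1. Since $\delta m=b\,\delta x_{\ell+1}$, we have $\|e'_M\|\lesssim\sigma$.
2. Write
$$\delta u=\phi'(\xi_U)\odot\zeta_M+[\phi'(u)-\phi'(\xi_U)]\odot\zeta_M+\phi'(u)\odot e'_M.$$
The first term has zero conditional mean given $\mathcal F$, so $\Pi'_\ell$ annihilates it. Test the second against a unit forward Gaussian, which is independent of $\zeta_M$. As in Appendix B.3, its projection has norm $\lesssim\|e_U\|\,\|\zeta_M\|\lesssim\sigma$. The third has norm $\lesssim\sigma$. Thus $\|e'_U\|\lesssim\sigma$.
3. It follows that $\|\Pi'_\ell\chi\|\lesssim\sigma$, and so $\|e'_V\|\lesssim\sigma$.
4. The gradient with respect to $P$ is $\mathbb E[\chi(\xi_V+e_V)^\top]$. Its norm is $\lesssim\|\Pi'_\ell\chi\|+\|\chi\|\,\|e_V\|\lesssim\sigma$. Softmax has bounded derivative, so the query and key adjoints, and their images under the transposes, have norm $\lesssim\sigma$.

**Accumulation.** We have shown that

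$$\delta x_\ell=\delta x_{\ell+1}+(\zeta_U+\zeta_V)+d'_\ell,\qquad \|\zeta_U+\zeta_V\|\lesssim bN',\qquad \|d'_\ell\|\lesssim\sigma.$$

The Gaussian increments are orthogonal across blocks and annihilated by every $\Pi'_r$. Since $bp_\ell\le b^2+p_\ell^2$, Lemma 1 applies in reverse block order with $\kappa_\ell=C(L^{-1}+p_\ell^2)$, whose sum is bounded. Hence $N'\lesssim1$ in every block, and all five output adjoints have norm $\lesssim b$. This completes the induction. ∎
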